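# A Lyusternik theorem under a volume condition on the gradients, with applications to error bounds and multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a multiobjective program in $\mathbb R^n$ with inequality and equality constraints and a convex set constraint. The constraint functions are pointwise Lipschitz (for instance, locally Lipschitz or everywhere differentiable), and all the data are approximated at the reference point by arbitrary sublinear majorants. We introduce a constraint qualification that bounds an integral of the volume spanned by the ordinary gradients of each degenerate family of constraints. No rank has to be maximal or constant. The condition implies a Lyusternik type theorem and Kuhn–Tucker conditions for weak Pareto minima. For locally Lipschitz constraints, with Clarke derivatives as majorants, it also implies a local error bound. For $C^1$ constraints without a set constraint it is equivalent to that error bound. Among the pointwise bounds on the volume given by two doubling weights, we determine exactly those that guarantee the Lyusternik theorem.

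*Keywords:* Lyusternik theorem; Constraint qualification; Error bound; Nonsmooth analysis; Multiobjective optimization; Area formula

## 1. Introduction

The object of this paper is the multiobjective program

$$\text{(P)}\qquad \operatorname{Min} f(x)\quad\text{subject to } g(x)\le 0,\ h(x)=0,\ x\in Q,$$

in which $f,g,h$ map $\mathbb R^n$ into $\mathbb R^p,\mathbb R^m,\mathbb R^r$ and $Q$ is convex. We ask when the linearized directions at a feasible point $x_0$ are tangent to the feasible set, and when Kuhn–Tucker multipliers exist, if the constraints are both nonsmooth and degenerate.

One line of work weakens smoothness. Halkin [2], Di [3], and Jiménez and Novo [1] treat equations that are continuous near $x_0$ and differentiable only at $x_0$. Ioffe [4] and Ye [5] obtain multiplier rules with Michel–Penot subdifferentials. The Lyusternik theorem of [1] needs a surjectivity condition on $\nabla h(x_0)$. When that condition fails, the accompanying Fritz John rule holds trivially.

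A second line weakens surjectivity. It includes the constant rank condition of Janin [6], constant positive linear dependence (CPLD) [7,8], and their relaxations [9–11], all for $C^1$ data. Xu and Ye [12] extend relaxed CPLD to Lipschitz inequalities, with smooth equations. They impose linear dependence along sequences of subgradients, and their error bound assumes Clarke regularity. Other approaches use the signs of the constraints near $x_0$ [13–15] or slopes [16].

We give one condition that serves both lines. Let $\rho(x)$ be the largest constraint violation at $x$, and suppose for the moment that $Q=\mathbb R^n$. To a family of $d$ constraints that carries a nonzero abnormal multiplier at $x_0$ we attach the number

$$s^{-d}\int \operatorname{Vol}(x)\,|x-x_0|^{d-n}\,dx .$$

Here $\operatorname{Vol}(x)$ is the volume spanned by the $d$ gradients, and the integral is taken over a part of the shell $s\le\rho\le 2s$ near $x_0$. The *volume condition* asks that these numbers tend to zero along one sequence $s\to0^+$. For pointwise Lipschitz constraints we prove the following.

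1. The volume condition implies the Lyusternik theorem and the Kuhn–Tucker rule, whichever sublinear majorants are used at $x_0$ (Theorem 3.1(i) and Corollary 4.2). This covers cases with no error bound.
2. For locally Lipschitz constraints and Clarke derivatives, it implies the local error bound. For $C^1$ constraints and $Q=\mathbb R^n$ it is also necessary for that bound (Theorem 3.1(ii), (iii)).
3. Without any qualification, a weak local Pareto minimum satisfies a Fritz John rule accompanied by a lower bound for these integrals (Theorem 4.1).
4. If $h$ is differentiable at $x_0$ with rank $k\ge1$, Lyusternik's formula holds as soon as the minors of order $k+1$ of $\nabla h(x)$ are $O\big((|h(x)|/|x-x_0|)^{k+1}\big)$ almost everywhere. Theorem 5.1 decides exactly which doubling weights may be inserted in this bound.

In particular, relaxed CPLD need only be checked on ordinary gradients, almost everywhere, and the equations may be nonsmooth too. Unlike [12], we use convex subdifferentials and a convex set $Q$.

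The proofs combine Brouwer's theorem, whose use in this setting goes back to [2], with the area formula. Sard's theorem fails at this regularity when the domain has larger dimension than the range [17]. We therefore use a simplex construction of Knaster–Kuratowski–Mazurkiewicz type, arranged so that $d$ constraints are only ever tested on a $d$-dimensional piece. Separate convex approximations of an equation and its negative also occur in quasidifferential calculus [18]. The criterion in Section 5 is modelled on the uniqueness theorems of Nagumo and Osgood [19, Chapter III].

Section 2 contains the definitions. Section 3 proves the Lyusternik theorem and the error bound, and Section 4 the optimality conditions. Section 5 treats pointwise bounds, and Section 6 gives examples.

## 2. Notations and preliminaries

Put $H=\{x:h(x)=0\}$ and $S=\{x\in H:g(x)\le0\}$. Fix $x_0\in S\cap Q$ and let $J_0=\{j:g_j(x_0)=0\}$. We denote the contingent cone by $T(\cdot,x_0)$ and the normal cone to $Q$ by $N(Q,x_0)$. The cone of attainable directions of a set $M$ is the closed cone

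$$A(M,x_0)=\{v:\operatorname{dist}(x_0+tv,M)=o(t)\text{ as }t\to0^+\}.$$

Let $E=\operatorname{lin}(Q-x_0)$, and assume $e=\dim E\ge1$. Unless stated otherwise, null sets and integrals in $x$ refer to Lebesgue measure on $x_0+E$. The symbol $\nabla_E$ denotes the gradient of the restriction to $x_0+E$. The convex cone

$$\Gamma=\bigcup_{s>0}s\operatorname{ri}(Q-x_0)$$

is open in $E$. Its closure is $T(Q,x_0)$, and $T(Q,x_0)+\Gamma\subset\Gamma$. Since the union is increasing, every compact $Z\subset\Gamma$ satisfies $x_0+tZ\subset\operatorname{ri}Q$ for all small $t>0$.

A *majorant* of a function $\varphi$ at $x_0$ is a finite sublinear function $\varphi^\sharp$ such that

$$\varphi(x_0+u)\le\varphi(x_0)+\varphi^\sharp(u)+o(|u|).$$

We write $\partial\varphi=\{\xi:\langle\xi,u\rangle\le\varphi^\sharp(u)\ \forall u\}$. A Fréchet differential at $x_0$ is a majorant. For locally Lipschitz functions, so are the Clarke derivative, the Michel–Penot derivative and the deconvolution of the upper Hadamard derivative (see [1, Section 6]).

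Let $\Phi$ be the list of functions $g_j$ ($j\in J_0$), $h_l$ and $-h_l$ ($1\le l\le r$). Throughout the paper we assume:

- a majorant has been fixed for each $f_i$ and each $\varphi\in\Phi$;
- $U$ is an open ball centred at $x_0$, of radius at most $1$, on which $g$ and $h$ are continuous and $g_j<0$ for $j\notin J_0$.

The majorants of $h_l$ and $-h_l$ may be unrelated. We put $\partial(\nu h_l)=\nu\,\partial h_l$ for $\nu\ge0$ and $\partial(\nu h_l)=|\nu|\,\partial(-h_l)$ for $\nu<0$. The violation and the linearized cone are

$$\rho(x)=\max\{0,\varphi(x):\varphi\in\Phi\},\qquad C(S)=\{v:\varphi^\sharp(v)\le0\ \ \forall\varphi\in\Phi\}.$$

**Lemma 2.1.** *Let $s_1,\dots,s_M$ be finite sublinear functions. No $u\in\Gamma$ satisfies $s_i(u)<0$ for all $i$ if and only if $0\in\sum_i\mu_i\,\partial s_i(0)+N(Q,x_0)$ for some $\mu\ge0$, $\mu\ne0$.*

**Proof.** By [20, Theorem 21.1], the system has no solution exactly when some such combination $\sum\mu_is_i$ is nonnegative on $\Gamma$. This means that $0$ minimizes it on $T(Q,x_0)$. Now apply [20, Theorems 23.8 and 27.4]. □

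Fix $k\in\{0,\dots,r\}$. The equations $h_1,\dots,h_k$ will form a regular subsystem, and the choice $k=0$ is always allowed. Let $\varphi_1,\dots,\varphi_q$ be the members of $\Phi$ other than $\pm h_1,\dots,\pm h_k$. We ensure $q\ge1$ by adding the constraint $0\le0$ if necessary.

Let $\Gamma'\subset\Gamma$ be a convex cone, open in $E$. A set $I\subset\{1,\dots,q\}$ is *$\Gamma'$-regular* if for each $\omega\in\{-1,1\}^k$ there is $u\in\Gamma'$ with

$$(\omega_lh_l)^\sharp(u)<0\quad(l\le k),\qquad \varphi_j^\sharp(u)<0\quad(j\in I).$$

For $k=0$ there is a single, empty, $\omega$. Subsets of $\Gamma'$-regular sets are $\Gamma'$-regular. We call $I$ *degenerate* if it is not $\Gamma$-regular. By Lemma 2.1 this means that

$$0\in\sum_{j\in I}\mu_j\partial\varphi_j+\sum_{l\le k}\partial(\nu_lh_l)+N(Q,x_0)\quad\text{for some }(\mu,\nu)\neq0,\ \mu\ge0. \tag{1}$$

A map $F$ is *stable* at $x$ if $\limsup_{y\to x}|F(y)-F(x)|/|y-x|<\infty$. It is *pointwise Lipschitz* on a set if it is stable at every point of that set. We write $\mathcal L^d$ for Lebesgue measure on $\mathbb R^d$.

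**Lemma 2.2.** *Let $F$ be continuous on an open subset of $\mathbb R^d$ and stable at every point of a Borel set $D$. Then $F$ is differentiable almost everywhere in $D$. If $F$ takes values in $\mathbb R^d$, then $\mathcal L^d(F(D))\le\int_D|\det\nabla F|$.*

**Proof.** The first assertion is Stepanov's theorem [21, 3.1.9]. For the second, split $D$ into countably many disjoint Borel sets on which $F$ is Lipschitz, and apply the area formula [21, 3.2.3] to each. □

For $I\ne\emptyset$ put

$$d=d(I)=k+|I|,\qquad G_I=\big(h_1,\dots,h_k,(\varphi_j)_{j\in I}\big),$$

$$V_I(s)=\{x\in U\cap\operatorname{ri}Q:\ \rho(x)\le2s,\ \varphi_j(x)\ge s\ \ \forall j\in I\},\qquad s>0.$$

Let $\operatorname{Vol}_I(x)$ be the square root of the Gram determinant of the gradients $\nabla_E$ of the $d$ components of $G_I$. It vanishes exactly when they are linearly dependent. If $G_I$ is stable at every point of $V_I(s)$, define

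$$\mathcal E_I(s)=s^{-d}\int_{V_I(s)}\operatorname{Vol}_I(x)\,|x-x_0|^{d-e}\,dx.$$

Otherwise put $\mathcal E_I(s)=+\infty$.

**Definition 2.3.** The *volume condition* (VC) holds at $x_0$ if, for some ordering of the equations and some choice of $k$ and $U$, the empty set is not degenerate and

$$\liminf_{s\to0^+}\ \sum_{I\text{ degenerate}}\mathcal E_I(s)=0.$$

For $k=0$ the empty set is never degenerate. Shrinking $U$ preserves (VC).

## 3. A Lyusternik type theorem under the volume condition

We state the main result first. Its proof rests on Lemmas 3.2 and 3.3.

**Theorem 3.1.** *Under the assumptions of Section 2, the following hold.*

(i) *If (VC) holds, then $C(S)\cap T(Q,x_0)\subset A(S\cap Q,x_0)$. If, moreover, $g$ and $h$ are differentiable at $x_0$ and the majorants are the differentials, then*
$$A(S\cap Q,x_0)=T(S\cap Q,x_0)=C(S)\cap T(Q,x_0).$$

(ii) *If $g$ and $h$ are Lipschitz near $x_0$ and (VC) holds with the Clarke derivatives as majorants, then there is $M>0$ such that*
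$$\operatorname{dist}(x,S\cap Q)\le M\rho(x)\quad\text{for all }x\in Q\text{ near }x_0. \tag{2}$$

(iii) *If $Q=\mathbb R^n$, $g$ and $h$ are $C^1$ near $x_0$ and the majorants are the differentials, then (VC) is equivalent to (2).*

Let $\Delta$ be the unit simplex of $\mathbb R^q$ and $P=[0,1]\times\Delta\times[-1,1]^k$. For $I\ne\emptyset$, the set

$$P_I=\{(t,\lambda,z)\in P:\ 0<t<1,\ \operatorname{supp}\lambda=I,\ |z_l|<1\ \forall l\}$$

has dimension exactly $d(I)$. We identify it isometrically with an open subset of $\mathbb R^d$.

**Lemma 3.2.** *Let $s>0$, $0<\theta\le1$, and let $\mathcal B$ be a family of nonempty index sets. Let $X:P\to U$ be continuous, with $X(0,\lambda,z)=x_0$. Suppose that, for $t>0$, the point $x=X(t,\lambda,z)$ satisfies:*

(a) *$x\in\operatorname{ri}Q$, and $\rho(x)>2s$ if $t=1$;*

(b) *$z_lh_l(x)<-\theta\max\{0,\varphi_1(x),\dots,\varphi_q(x)\}$ if $|z_l|=1$;*

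(c) *$\varphi_j(x)\le0$ for some $j\in\operatorname{supp}\lambda$ if $\operatorname{supp}\lambda\notin\mathcal B$.*

*Then, with $D_I=P_I\cap X^{-1}(V_I(s))$,*

$$\sum_{I\in\mathcal B}s^{-d}\,\mathcal L^d\big(G_I(X(D_I))\big)\ge(2\theta)^k. \tag{3}$$

**Proof.** Fix $(c,y)\in[1,2]^q\times[-\theta,\theta]^k$ and put $\psi=\max\{0,\varphi_1/c_1,\dots,\varphi_q/c_q\}$. For $\xi=(t,\lambda,z)\in P$ and $x=X(\xi)$ define

$$F(\xi)=\Big(s-\psi(x),\ \big(\varphi_j(x)/c_j\big)_{j\le q},\ \big(h_l(x)-y_l\psi(x)\big)_{l\le k}\Big).$$

By Brouwer's theorem the map $\xi\mapsto\operatorname{proj}_P(\xi+F(\xi))$ has a fixed point $\xi$. At this point $F(\xi)$ is normal to $P$. We examine the three factors of $P$.

If $t=0$, normality gives $s=s-\psi(x_0)\le0$, which is false. Hence $t>0$ and $\psi(x)\le s$, with equality if $t<1$.

If $|z_l|=1$, normality gives $z_l(h_l(x)-y_l\psi(x))\ge0$, which contradicts (b). Hence $|z_l|<1$ and $h_l(x)=y_l\psi(x)$ for all $l\le k$. It follows that $\rho(x)\le2\psi(x)\le2s$. By (a) we have $t<1$, and so $\psi(x)=s$.

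Finally, every index in $I=\operatorname{supp}\lambda$ maximizes $\varphi_j(x)/c_j$. Thus $\varphi_j(x)=sc_j\ge s$ for $j\in I$, and $I\in\mathcal B$ by (c). We conclude that $\xi\in D_I$ and

$$s\big(y,(c_j)_{j\in I}\big)\in G_I(X(D_I)). \tag{4}$$

The set on the right is $\sigma$-compact. For a given $I$, the pairs $(c,y)$ satisfying (4) have measure at most $s^{-d}\mathcal L^d(G_I(X(D_I)))$. As $I$ ranges over $\mathcal B$, they cover a box of measure $(2\theta)^k$. □

**Lemma 3.3.** *Let $\Gamma'\subset\Gamma$ be a convex cone, open in $E$, and let $\mathcal B$ be the family of sets that are not $\Gamma'$-regular. Assume that $\emptyset\notin\mathcal B$ and $\liminf_{s\to0^+}\sum_{I\in\mathcal B}\mathcal E_I(s)=0$. Then there is a compact set $Z\subset\Gamma'$ with the following property.*

*Let $v\in E$, and let $R:[0,1]\to\mathbb R$ be Lipschitz, positive on $(0,1]$, and of the form $R(t)=R_0t$ near $0$. Suppose that for all $t\in(0,1]$ and $u\in Z$ the point $x=x_0+tv+R(t)u$ satisfies*

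$$x\in U\cap\operatorname{ri}Q,\qquad \varphi(x)\le R(t)\big(\varphi^\sharp(u)+1\big)\quad\forall\varphi\in\Phi. \tag{5}$$

*Then $x_0+v+R(1)Z$ meets $S\cap Q$.*

**Proof.** *Step 1: the set $Z$.* For each $\omega\in\{-1,1\}^k$ and each nonempty $I$, choose $u_{\omega,I}\in\Gamma'$ such that

$$(\omega_lh_l)^\sharp(u_{\omega,I})<-2\ \ (l\le k),\qquad\text{and, if }I\notin\mathcal B,\quad\varphi_j^\sharp(u_{\omega,I})<-2\ \ (j\in I).$$

Take a closed ball $W\subset E$ centred at $0$ so small that, for every $w\in W$, the points $u_{\omega,I}+w$ lie in $\Gamma'$ and satisfy the same inequalities. Put $Z=\operatorname{conv}\{u_{\omega,I}\}+W$.

*Step 2: test maps.* With the convention $\max\emptyset=0$, define

$$\alpha_I(\lambda)=|I|\Big(\min_{j\in I}\lambda_j-\max_{j\notin I}\lambda_j\Big)_+,\qquad \beta_\omega(z)=\prod_{l\le k}\frac{1+\omega_lz_l}{2}.$$

Arranging the $\lambda_j$ in decreasing order shows that $\sum_I\alpha_I=1$ on $\Delta$. Also $\sum_\omega\beta_\omega=1$. For $w\in W$ consider the Lipschitz maps

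$$u_w(\lambda,z)=w+\sum_{\omega,I}\beta_\omega(z)\alpha_I(\lambda)u_{\omega,I}\in Z,\qquad X_w(t,\lambda,z)=x_0+tv+R(t)u_w(\lambda,z).$$

Suppose the conclusion is false. Then $\rho\ge2\delta$ on the compact set $x_0+v+R(1)Z$, for some $\delta>0$. So $X_w$ satisfies condition (a) of Lemma 3.2 for every $s<\delta$.

Let $L=1+\max\{0,\varphi_j^\sharp(u):j\le q,\ u\in Z\}$ and $\theta=1/(2L)$. If $|z_l|=1$, only the $\omega$ with $\omega_l=z_l$ contribute to $u_w$. By convexity and (5), $z_lh_l(X_w)\le-R(t)$, while $\varphi_j(X_w)\le LR(t)$ for all $j$. This gives (b).

Now let $\operatorname{supp}\lambda\notin\mathcal B$, and let $j$ maximize $\lambda_j$. If $\alpha_I(\lambda)>0$, then $j\in I\subset\operatorname{supp}\lambda$, so $I\notin\mathcal B$. Hence $\varphi_j^\sharp(u_w)\le-2$ and $\varphi_j(X_w)\le-R(t)$. This gives (c). Therefore (3) holds for all $w\in W$ and $s<\delta$.

*Step 3: averaging.* Fix $s<\delta$ with $\sum_{I\in\mathcal B}\mathcal E_I(s)<\infty$, so that each $G_I$, $I\in\mathcal B$, is stable on $V_I(s)$. For fixed $(t,\lambda,z)$ with $t>0$, the map $w\mapsto X_w(t,\lambda,z)$ is a similarity of ratio $R(t)$. By Fubini's theorem, for almost every $w$ the null subset of $V_I(s)$ on which $\nabla_EG_I$ does not exist has a null preimage in $P_I$.

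Let $\Theta_I$ equal $\operatorname{Vol}_I$ on $V_I(s)$ and $0$ elsewhere. Let $J_w$ be the product of the norms of the $d$ partial derivatives of $X_w$ on $P_I$. Apply Lemma 2.2 to $G_I\circ X_w$. The chain rule, the Cauchy–Binet formula and Hadamard's inequality turn (3) into

$$(2\theta)^k\le\sum_{I\in\mathcal B}s^{-d}\int_{P_I}\Theta_I(X_w)\,J_w\quad\text{for almost every }w\in W. \tag{6}$$

The terms with $d>e$ vanish, so let $d\le e$. Below, $C$ denotes constants independent of $s$ and $w$. Suppose $R(t)=R_0t$ on $[0,t_1]$. On this interval $\partial_tX_w=(X_w-x_0)/t$, so

$$|X_w-x_0|\le Ct,\qquad J_w\le C|X_w-x_0|\,t^{d-2}.$$

For $t\ge t_1$ we have $J_w\le C$ and $R(t)\ge1/C$. Substituting $x=X_w$, with $dw=R(t)^{-e}dx$, we obtain

$$\int_W\int_{P_I}\Theta_I(X_w)J_w\le C\int\Theta_I(x)\Big(1+|x-x_0|\int_{|x-x_0|/C}^\infty t^{d-2-e}\,dt\Big)dx\le C\int\Theta_I(x)\,|x-x_0|^{d-e}\,dx.$$

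Integrating (6) over $W$ now shows that $\sum_{I\in\mathcal B}\mathcal E_I(s)$ has a positive lower bound for $s<\delta$. This contradicts the hypothesis. □

**Proof of Theorem 3.1.** For (i) and (ii), let $Z$ be given by Lemma 3.3 with $\Gamma'=\Gamma$, and put $M_0=\max_{u\in Z}|u|$.

(i) Let $v\in C(S)\cap T(Q,x_0)$ and $\varepsilon>0$. The set $v+\varepsilon Z$ is a compact subset of $\Gamma$. Since $\varphi^\sharp(v)\le0$ for $\varphi\in\Phi$,

$$\varphi\big(x_0+t\tau(v+\varepsilon u)\big)\le t\tau\big(\varepsilon\varphi^\sharp(u)+o(1)\big)\quad\text{as }\tau\to0^+,$$

uniformly in $t\in(0,1]$ and $u\in Z$. Hence, for all small $\tau$, (5) holds with $\tau v$ in place of $v$ and $R(t)=\varepsilon\tau t$. Lemma 3.3 gives

$$\operatorname{dist}(x_0+\tau v,S\cap Q)\le M_0\varepsilon\tau.$$

As $\varepsilon$ is arbitrary, $v\in A(S\cap Q,x_0)$. In the differentiable case, the inclusions $A(S\cap Q,x_0)\subset T(S\cap Q,x_0)\subset C(S)\cap T(Q,x_0)$ follow from the definitions.

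(ii) There is $\delta>0$ such that, for $x\in Q$ with $|x-x_0|<\delta$, for $0<R<\delta$ and for $u\in Z$,

$$x+Ru\in U\cap\operatorname{ri}Q,\qquad\varphi(x+Ru)\le\varphi(x)+R\big(\varphi^\sharp(u)+\tfrac12\big)\quad\forall\varphi\in\Phi. \tag{7}$$

The inequality follows from the definition of the Clarke derivative, the Lipschitz property and the compactness of $Z$. For the inclusion, choose $R_1>0$ with $x_0+R_1Z\subset\operatorname{ri}Q$. Then $x+R_1Z\subset\operatorname{ri}Q$ for $x\in Q$ near $x_0$, and convexity gives the same for $0<R<R_1$.

Let $L$ be a Lipschitz constant of $\rho$ near $x_0$. Take $x_1\in Q$ with $\rho(x_1)>0$, and put $v=x_1-x_0$ and

$$R(t)=2\min\{L|v|t,\ \rho(x_1)+L|v|(1-t)\}.$$

If $x_1$ is close enough to $x_0$, then $2\rho(x_0+tv)\le R(t)<\delta$ and $R(1)=2\rho(x_1)$. Applying (7) at $x_0+tv$ gives (5). Lemma 3.3 yields $\operatorname{dist}(x_1,S\cap Q)\le2M_0\rho(x_1)$.

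(iii) By (ii), it remains to deduce (VC) from (2). Take $k=0$ and let $I$ be degenerate. By (1), some convex combination $\ell$ of the $\varphi_j$, $j\in I$, has $\nabla\ell(x_0)=0$. So $\ell$ has Lipschitz constant $1/(3M)$ near $x_0$, and $\ell\le0$ on $S$. Let $U$ be small, let $x\in V_I(s)$, and let $\bar x$ be a point of $S$ nearest to $x$. Then

$$s\le\ell(x)-\ell(\bar x)\le\frac{|x-\bar x|}{3M}\le\frac{2s}{3},$$

which is impossible. Thus $V_I(s)=\emptyset$ for every $s$ and every degenerate $I$. □

**Remark 3.4.**

(1) Suppose that there are no inequalities and that $h$ is differentiable at $x_0$, and take $k=r$. Then (VC) reduces to the regularity condition (RC) of [1]. Only continuity is needed near $x_0$, because the sets $V_I(s)$ are empty. So (i) contains the tangent cone formula of [1, Theorem 3.2].

(2) For $C^1$ systems with $Q=\mathbb R^n$, part (iii) shows that every constraint qualification that yields the error bound implies (VC).

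## 4. Necessary optimality conditions with a convex set constraint

Recall that $x_0$ is a weak local Pareto minimum of (P) if no feasible $x$ near $x_0$ has $f_i(x)<f_i(x_0)$ for all $i$. Let $\mathcal M$ be the family of sets $I$ for which there are $\lambda\in\mathbb R^p_+$, $\mu\in\mathbb R^I_+$ and $\nu\in\mathbb R^k$ such that $(\lambda,\mu)\neq0$ and

$$0\in\sum_{i=1}^p\lambda_i\partial f_i+\sum_{j\in I}\mu_j\partial\varphi_j+\sum_{l\le k}\partial(\nu_lh_l)+N(Q,x_0). \tag{8}$$

**Theorem 4.1.** *Let $x_0$ be a weak local Pareto minimum of (P). Assume that the empty set is not degenerate, which is automatic for $k=0$. Then either $\emptyset\in\mathcal M$, or*

$$\liminf_{s\to0^+}\sum_{I\in\mathcal M}\mathcal E_I(s)>0.$$

**Proof.** Put $\Gamma'=\{u\in\Gamma:f_i^\sharp(u)<0\ \forall i\}$. By Lemma 2.1, a set $I$ fails to be $\Gamma'$-regular exactly when (8) holds with $(\lambda,\mu,\nu)\ne0$. In that case $(\lambda,\mu)\neq0$, since $\emptyset$ is not degenerate. Hence the family $\mathcal B$ of Lemma 3.3 is $\mathcal M$.

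If both alternatives fail, that lemma provides a compact set $Z\subset\Gamma'$. For all small $\tau>0$, (5) holds with $v=0$ and $R(t)=\tau t$. So $x_0+\tau Z$ contains a feasible point. Each $f_i^\sharp$ has a negative maximum on $Z$, so $f_i<f_i(x_0)$ on $x_0+\tau Z$ for small $\tau$. This contradicts minimality. □

**Corollary 4.2.** *If $x_0$ is a weak local Pareto minimum of (P) and (VC) holds, then there are $\lambda\in\mathbb R^p_+\setminus\{0\}$, $\mu\in\mathbb R_+^{J_0}$ and $\nu\in\mathbb R^r$ such that*

$$0\in\sum_{i=1}^p\lambda_i\partial f_i+\sum_{j\in J_0}\mu_j\partial g_j+\sum_{l=1}^r\partial(\nu_lh_l)+N(Q,x_0). \tag{9}$$

**Proof.** This is clear if $\emptyset\in\mathcal M$. Otherwise, Theorem 4.1 and (VC) give a nondegenerate $I\in\mathcal M$ and an $s$ with $\mathcal E_I(s)>0$. By (1), $\lambda\ne0$ in (8). Since $V_I(s)\ne\emptyset$, the set $I$ cannot contain the indices of both $h_l$ and $-h_l$. So (8) has the form (9). □

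**Corollary 4.3.** *Let $g$ and $h$ be pointwise Lipschitz on $U$, and let the empty set be nondegenerate. Suppose that, for almost every $x\in Q\cap U$:*

(a) *$\operatorname{rank}\nabla_Eh(x)\le k$;*

(b) *for each degenerate set $J\subset J_0$ of inequalities, the vectors $\nabla_Eh_l(x)$ ($l\le k$) and $\nabla_Eg_j(x)$ ($j\in J$) are linearly dependent.*

*Then (VC) holds.*

**Proof.** For every degenerate $I$ we have $\operatorname{Vol}_I=0$ almost everywhere. This follows from (a) if $I$ involves an equation, and from (b) otherwise. □

**Remark 4.4.**

(1) Corollary 4.3 is an almost everywhere form of relaxed CPLD [9]. With Theorem 3.1(ii), it gives an error bound for Lipschitz equations and inequalities without Clarke regularity.

(2) For $k=0$, Theorem 4.1 and the last step in the proof of Corollary 4.2 give (9) with $(\lambda,\mu,\nu)\ne0$, without any qualification. This includes the Fritz John rules of [1, Theorems 4.3(i) and 6.1(i)] and the finite dimensional case of [4]. The lower bound for $\mathcal E_I$ is the new information. The enhanced rules of [13–15] provide points at which the selected constraints are violated. For pointwise Lipschitz constraints, Theorem 4.1 shows that their gradients are also independent on a set of such points of positive measure, with a quantitative estimate.

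## 5. Pointwise bounds on the volume and their optimality

A *weight* is a continuous function $a:(0,1]\to(0,\infty)$ that is doubling: for some constant $D$, $a(s)\le Da(t)$ whenever $1/2\le s/t\le2$. Put

$$\hat a(\sigma)=\int_\sigma^1a(t)\,\frac{dt}{t}.$$

Doubling implies $\hat a(\sigma/L)\le C_L\,\hat a(\sigma)$ for $L\ge1$ and $\sigma\le1/2$. We call a pair of weights $(a,b)$ *admissible* if

$$\lim_{\sigma\to0^+}\hat b(\sigma)=\infty\qquad\text{and}\qquad\liminf_{\sigma\to0^+}\frac{\hat a(\sigma)}{\hat b(\sigma)}<\infty.$$

For $x\notin S$ near $x_0$, set

$$B_d(x)=\left(\frac{\rho(x)}{|x-x_0|}\right)^d\frac{a(|x-x_0|)}{b(\rho(x))}.$$

The symbols $O(B_d)$ and $o(B_d)$ refer to $x\to x_0$ in $Q\setminus S$, outside a null set.

**Theorem 5.1.** *Let $a$ and $b$ be weights.*

(i) *Let $(a,b)$ be admissible, let $g$ and $h$ be pointwise Lipschitz on $U$, and let the empty set be nondegenerate. If $\operatorname{Vol}_I=o(B_d)$ for every degenerate $I$, then (VC) holds.*

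(ii) *Let $(a,b)$ be admissible and suppose there are no inequalities. Let $h$ be pointwise Lipschitz on $U$ and differentiable at $x_0$, with $\operatorname{rank}\nabla_Eh(x_0)=k\ge1$ and $\operatorname{Ker}\nabla h(x_0)\cap\operatorname{ri}(Q-x_0)\ne\emptyset$. If the minors of order $k+1$ of $\nabla_Eh$ are $O(B_{k+1})$, then*
$$A(H\cap Q,x_0)=T(H\cap Q,x_0)=\operatorname{Ker}\nabla h(x_0)\cap T(Q,x_0).$$

(iii) *Suppose that $(a,b)$ is not admissible, and let $Q=\mathbb R^n$ and $1\le k<\min\{n,r\}$. Then there is a map $h$ into $\mathbb R^r$, differentiable near $x_0$ and $C^1$ away from $x_0$, such that $\operatorname{rank}\nabla h(x_0)=k$, the minors of order $k+1$ are $o(B_{k+1})$, and $x_0$ is an isolated zero of $h$. There is also a system of $k+1$ differentiable inequalities that satisfies the other hypotheses of (i). For both systems, the tangent cone formula and the Kuhn–Tucker rule fail.*

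**Proof.** (i) Shrink $U$ so that $\rho(x)\le\min\{1,L|x-x_0|\}$ on $U$, with $L\ge1$. We may also assume that $\operatorname{Vol}_I\le\vartheta(|x-x_0|)B_d$ almost everywhere on $U\cap Q\setminus S$ for every degenerate $I$, where $\vartheta$ is bounded and nondecreasing and $\vartheta(0^+)=0$.

If (VC) fails, there are $c>0$ and $\delta\in(0,1)$ such that $\sum_{I\text{ degenerate}}\mathcal E_I(s)\ge c$ for $s<\delta$. Multiply by $b(s)/s$ and integrate over $(\sigma,\delta)$. For such $s$, a point $x\in V_I(s)$ satisfies $\rho(x)/2\le s\le\rho(x)$ and $|x-x_0|\ge\sigma/L$. Fubini's theorem, doubling and polar coordinates give

$$c\big(\hat b(\sigma)-\hat b(\delta)\big)\le C\int_{\sigma/L\le|x-x_0|\le1}\frac{(\vartheta a)(|x-x_0|)}{|x-x_0|^{e}}\,dx=C'\int_{\sigma/L}^1\vartheta(t)a(t)\,\frac{dt}t. \tag{10}$$

For every $\varepsilon>0$, the last expression is at most $\varepsilon\hat a(\sigma)+C_\varepsilon$. This contradicts admissibility.

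(ii) Order the equations so that $\nabla_Eh_1(x_0),\dots,\nabla_Eh_k(x_0)$ are independent. Let $E_0=E\cap\operatorname{Ker}\nabla h(x_0)$; we may assume $E_0\ne\{0\}$. Choose a linear map $\Lambda:\mathbb R^k\to E$ with $\nabla h_l(x_0)\Lambda z=-z_l$ for $l\le k$.

The nonempty set $\Gamma\cap E_0$ is open in $E_0$ and dense in $E_0\cap T(Q,x_0)$. It therefore suffices to show that almost every $v\in\Gamma\cap E_0$ is attainable.

Outside a null set, $\nabla_Eh$ exists and the assumed bound holds. For $t\ne0$, the map $(v,z)\mapsto tv+\Lambda z$ is an isomorphism of $E_0\times\mathbb R^k$ onto $E$. By Fubini's theorem, for almost every $v$ the exceptional set meets the $(k+1)$-plane $\Pi=x_0+\mathbb Rv+\Lambda\mathbb R^k$ in a null subset of $\Pi$. Fix such a $v\in\Gamma\cap E_0$, $v\neq0$, and a small $\varepsilon>0$. Put

$$X(t,\lambda,z)=x_0+t\tau(v+\varepsilon\Lambda z).$$

As $\tau\to0^+$,

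$$h_l(X)=t\tau\big(-\varepsilon z_l+o(1)\big)\quad(l\le k),\qquad|\varphi_j(X)|\le t\tau\big(L\varepsilon+o(1)\big),$$

with $L\ge1$ independent of $\varepsilon$. For small $\tau$, therefore, $X\in\operatorname{ri}Q$ when $t>0$, and condition (b) of Lemma 3.2 holds with $\theta=1/(2L)$. Let $\mathcal B$ consist of all nonempty index sets, so that (c) is void.

Suppose that $h$ has no zero on the image of the face $t=1$. Then (3) holds for all $s$ below some $\delta>0$. Since $X$ does not depend on $\lambda$, Lemma 2.2 shows that the terms with $|I|\ge2$ vanish. For $|I|=1$, apply that lemma to the restriction of $G_I$ to $\Pi$. We obtain

$$1\le Cs^{-k-1}\int_{X(P)\cap\{s\le\rho\le2s\}}B_{k+1},$$

where the integral is taken on $\Pi$ and $C$ is independent of $\varepsilon,\tau,s$. The cone $X(P)$ has solid angle $O(\varepsilon^k)$ in $\Pi$. Integrating as in (10) gives

$$\hat b(\sigma)-\hat b(\delta)\le C\varepsilon^k\hat a(\sigma)$$

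for small $\sigma$. By admissibility this is impossible once $\varepsilon$ is small. Hence, for each small $\varepsilon$ and all small $\tau$, the set $x_0+\tau(v+\varepsilon\Lambda[-1,1]^k)$ meets $H\cap Q$. So $v\in A(H\cap Q,x_0)$.

(iii) We first find positive $C^1$ functions $\varepsilon(t)\le1$ and $\eta(t)$, defined for small $t>0$, such that

$$\varepsilon(0^+)=0,\qquad\eta(t)\le t\varepsilon(t),\qquad0<\frac{b(\eta)\eta'}{\eta}\le\frac{\varepsilon(t)^{k+1}a(t)}{t}. \tag{11}$$

If $\hat b$ is bounded, take $\varepsilon(t)=t$ and define $\eta$ by

$$\int_0^{\eta(t)}b(s)\,\frac{ds}s=\int_0^t\min\Big\{s^ka(s),\frac{b(s^2)}s\Big\}\,ds.$$

The right side is at most $\int_0^{t^2}b(s)\,ds/s$, so (11) holds.

If $\hat b$ is unbounded, then $\hat b=o(\hat a)$, and so $\hat b(t/i)=o(\hat a(t))$ for each integer $i\ge1$. Choose $t_i\downarrow0$ such that $\hat b(t/(i+1))\le(i+1)^{-k-1}\hat a(t)$ for $t\le t_i$. Take a nondecreasing $C^1$ function $\varepsilon:(0,1]\to(0,1]$ with $\varepsilon(t_i)=1/i$, and define $\eta$ by

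$$\hat b(\eta(t))=\int_t^1\varepsilon(s)^{k+1}a(s)\,\frac{ds}s.$$

For $t\le t_1$ the right side is at least $\varepsilon(t)^{k+1}\hat a(t)\ge\hat b(t\varepsilon(t))$. Again (11) holds.

Let $x_0=0$ and write $x=(z,y)\in\mathbb R^k\times\mathbb R^{n-k}$. Put $t=|y|$, $w=t\varepsilon(t)$ and $\eta=\eta(t)$. Let $\beta(\xi)=(1-|\xi|^2)_+^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $h(z,0)=(z,0)$ and, for $y\ne0$,

$$\zeta=\Big[\frac\eta w+\Big(1-\frac\eta w\Big)\chi\Big(\frac{|z|}w\Big)\Big]z,\qquad h(x)=\big(\zeta,\ \eta\,\beta(\zeta/\eta),\ 0,\dots,0\big).$$

For $|z|\ge w$ we have $|\zeta|\ge\eta$, so $h_{k+1}=0$. For $|z|\ge2w$ we have $h(x)=(z,0)$. Hence $h$ is $C^1$ away from $0$, and $|h(x)-(z,0)|\le3w=o(|x|)$. Thus $h$ is differentiable at $0$, with rank $k$. If $y\ne0$ and $\zeta=0$, then $h_{k+1}=\eta>0$. So $0$ is the only zero of $h$.

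The minors of order $k+1$ vanish for $|z|>w$. For $|z|<w$, the first $k+1$ components of $h$ are $\eta(t)(\xi,\beta(\xi))$ with $\xi=z/w$. Their Jacobian in the variables $(z,t)$ is

$$w^{-k}\eta^k\eta'\,\big(\beta(\xi)-\langle\xi,\nabla\beta(\xi)\rangle\big).$$

In this region $\rho$ is comparable to $\eta$, and $t\le|x|\le2t$. By (11) and doubling, the minors are $O(\varepsilon(t)B_{k+1})=o(B_{k+1})$.

For the inequality system, let $c_1,\dots,c_{k+1}$ be the vertices of a simplex in $\mathbb R^k$ with $0$ in its interior. Put $g_j=\langle c_j,(h_1,\dots,h_k)\rangle+h_{k+1}$, impose no equations, and use the differentials as majorants. Since $h_{k+1}\ge0$, the violation is comparable to $|h|$. The only degenerate set is the full one, and its volume is $o(B_{k+1})$.

In both systems $0$ is an isolated feasible point, while the linearized cone is $\{0\}\times\mathbb R^{n-k}$. The objective $y_1$ has a local minimum at $0$ with no Kuhn–Tucker multiplier. □

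**Remark 5.2.**

(1) The pair $a=b=1$ is admissible and gives the bound stated in the Introduction. With $b=1$, no weight $a$ tending to infinity at $0$ is admissible.

(2) Taking $a(t)=t^{k+1}$ shows that the bound $O\big(|h|^{k+1}\log(1/|h|)\big)$ on the minors is sufficient. The bound $O\big(|h|^{k+1}\log^{1+\gamma}(1/|h|)\big)$ is insufficient for every $\gamma>0$.

(3) For $C^1$ maps and $Q=\mathbb R^n$, the much weaker bound $O(|h|)$ is enough, by Gronwall's lemma on the manifold $h_1=\dots=h_k=0$. By (iii), a discontinuity of the derivative at the single point $x_0$ already forces the exponent $k+1$.

## 6. Final remarks

Theorem 3.1(i) and Corollary 4.2 apply where neither a rank theorem nor an error bound is available. On $\mathbb R^2$ take

$$h(z,t)=\Big(\operatorname{sign}(z)\,(|z|-t^2)_+,\ (t^2-|z|)_+^2\Big).$$

This map is locally Lipschitz and differentiable at $0$ with rank one, and its rank is at most one almost everywhere. Corollary 4.3 applies with $k=1$ and the differentials as majorants. Yet $h_2$ does not vanish on $\{h_1=0\}$. Moreover, at $(0,t)$ the violation is $t^4$, while the distance to $H$ is of order $t^2$. So the Clarke derivatives in Theorem 3.1(ii) cannot be replaced by arbitrary majorants.

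Stability cannot be weakened to Hölder continuity and differentiability almost everywhere. If $c$ is the Cantor function, then $h(z,t)=(z,c(|t|)^2)$ is differentiable at $0$ and has rank one there and almost everywhere. Its only zero is the origin.

Not every smooth qualification survives the loss of $C^1$ regularity. On $\mathbb R$ let

$$g_1(x)=x+2x^2\sin(1/x),\quad g_1(0)=0,\qquad g_2(x)=\int_0^x|s|\min\{g_1'(s),0\}\,ds.$$

Both functions are differentiable and locally Lipschitz. We have $g_1'(0)=1$, and $g_2'(x)$ is always a nonnegative multiple of $g_1'(x)$. Thus the constant positive generators condition of [10] holds at $0$. However, $g_1>0$ just to the right of $0$ and $g_2>0$ to its left. So $0$ is an isolated feasible point, although $C(S)=(-\infty,0]$.

Finally, let $Q$ be an arbitrary set, and suppose that (VC) holds with $\mathbb R^n$ in place of $Q$. Let $\mathrm{IT}_s(Q,x_0)$ be the cone of vectors $v$ for which there are a neighbourhood $W$ of $v$ and a sequence $t_i\to0^+$ with $x_0+t_iW\subset Q$. Theorem 3.1(i) gives

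$$C(S)\cap\mathrm{IT}_s(Q,x_0)\subset A(S,x_0)\cap\mathrm{IT}_s(Q,x_0)\subset T(S\cap Q,x_0).$$

At a weak local Pareto minimum, therefore, no $v\in C(S)\cap\mathrm{IT}_s(Q,x_0)$ has $f_i^\sharp(v)<0$ for all $i$. This is the primal condition of [1, Theorem 5.1(i)], with (VC) in place of full rank.

## References

[1] B. Jiménez, V. Novo, A finite dimensional extension of Lyusternik theorem with applications to multiobjective optimization, J. Math. Anal. Appl. 270 (2002) 340–356.

[2] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974) 229–236.

[3] S. Di, Classical optimality conditions under weaker assumptions, SIAM J. Optim. 6 (1996) 178–197.

[4] A.D. Ioffe, A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, Math. Programming 58 (1993) 137–145.

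[5] J.J. Ye, Nondifferentiable multiplier rules for optimization and bilevel optimization problems, SIAM J. Optim. 15 (2004) 252–274.

[6] R. Janin, Directional derivative of the marginal function in nonlinear programming, Math. Programming Stud. 21 (1984) 110–126.

[7] L. Qi, Z. Wei, On the constant positive linear dependence condition and its application to SQP methods, SIAM J. Optim. 10 (2000) 963–981.

[8] R. Andreani, J.M. Martínez, M.L. Schuverdt, On the relation between constant positive linear dependence condition and quasinormality constraint qualification, J. Optim. Theory Appl. 125 (2005) 473–483.

[9] R. Andreani, G. Haeser, M.L. Schuverdt, P.J.S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, Math. Program. 135 (2012) 255–273.

[10] R. Andreani, G. Haeser, M.L. Schuverdt, P.J.S. Silva, Two new weak constraint qualifications and applications, SIAM J. Optim. 22 (2012) 1109–1135.

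[11] E.M. Bednarczuk, K.W. Leśniewski, K.E. Rutkowski, On tangent cone to systems of inequalities and equations in Banach spaces under relaxed constant rank condition, ESAIM Control Optim. Calc. Var. 27 (2021), Paper 9.

[12] M. Xu, J.J. Ye, Relaxed constant positive linear dependence constraint qualification and its application to bilevel programs, J. Global Optim. 78 (2020) 181–205.

[13] M.R. Hestenes, Optimization Theory: The Finite Dimensional Case, Wiley, New York, 1975.

[14] D.P. Bertsekas, A.E. Ozdaglar, Pseudonormality and a Lagrange multiplier theory for constrained optimization, J. Optim. Theory Appl. 114 (2002) 287–343.

[15] J.J. Ye, J. Zhang, Enhanced Karush–Kuhn–Tucker condition and weaker constraint qualifications, Math. Program. 139 (2013) 353–381.

[16] A.D. Ioffe, Metric regularity. Theory and applications – a survey, arXiv:1505.07920.

[17] R. Kaufman, A singular map of a cube onto a square, J. Differential Geom. 14 (1979) 593–594.

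[18] M.V. Dolgopolik, A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials, SIAM J. Optim. 30 (2020) 2603–2627.

[19] P. Hartman, Ordinary Differential Equations, Wiley, New York, 1964.

[20] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[21] H. Federer, Geometric Measure Theory, Springer, Berlin, 1969.
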